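\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\best}{\mathbf{B}}
\newcommand{\algB}{\mathcal{B}}
\newcommand{\conn}{\operatorname{Conn}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\sub}{\mathrel{\lhd\!\lhd}}

\begin{document}

\title{Congruence identities make connectivity tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every finite relational structure that contains all singleton unary relations, we determine the complexity of deciding whether the solution graph of a primitive positive formula is connected. If the polymorphism algebra generates a variety with a nontrivial congruence identity, the problem is in P, and representatives of the components can be listed with polynomial delay. Otherwise it is coNP-complete if the algebra has a Taylor term, and PSPACE-complete if it does not. Among finite idempotent algebras, the same congruence condition separates linear from exponential growth for two connectivity parameters of subpowers.
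\end{abstract}

\maketitle

\section{Introduction}

The algebraic theory of the constraint satisfaction problem (CSP) matches classes of algebras with algorithms. Congruence distributive algebras were an early test. Kiss and Valeriote \cite{KV} proved that algebras in CD(3) have bounded width, and Carvalho, Dalmau, Markovi\'c and Mar\'oti \cite{CDMM} did the same for CD(4). Barto and Kozik \cite{BKwidth} then reached all finite algebras in congruence meet-semidistributive varieties. Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk} proved that a Taylor term suffices for tractability.

Distributivity is only one congruence identity. The varieties that satisfy some nontrivial congruence identity form one of the main classes of Hobby and McKenzie \cite{HM}. This class contains all congruence distributive and congruence modular varieties, and it excludes semilattices. We are not aware of a complexity classification in which it marks the border of tractability. This paper gives one.

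We start from two steps of \cite{CDMM}. In Lemma~2 of that paper, a compatible reflexive graph is shown to be connected by composing it with itself until it becomes a congruence. In the proof of Lemma~9, distributivity shows that a simple quotient of a subdirect product depends on a single coordinate. Together these steps suggest that a compatible graph on exponentially many tuples can be tested for connectivity by inspecting coordinates. We ask for which algebras an efficient test exists when the tuples are the solutions of a system of constraints.

The basic example is the \emph{solution graph}, in which two solutions are adjacent if they differ in one variable. Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP} studied it for Boolean constraints, and conjectured that its connectivity problem is always in P, coNP-complete or PSPACE-complete. Makino, Tamaki and Yamamoto \cite{MTY} found that Horn constraints, although easy to solve, can make it coNP-complete. Schwerdtfeger \cite{Schwerdtfeger} proved the Boolean trichotomy. On larger domains, Brice\~no, Bulatov, Dalmau and Larose \cite{BBDL} related connectivity of solution spaces to dismantlability. Kimura \cite{Kimura} gave algorithms for deciding whether two given solutions are connected, and noted the lack of a systematic method for that problem.

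We prove the trichotomy on every finite domain, for languages with constants and formulas that may contain existential quantifiers. The polynomial case is the one in which a congruence identity holds, and there we can even list the components. We also describe this border without complexity assumptions, by a gap in growth rates similar to those of \cite{BIMMVW}.

Several ingredients come from earlier work. Lemma~\ref{l:solvable} is a form of join semidistributivity modulo solvability \cite{HM}. Comparing tuples that first differ in a given coordinate is the method of Bulatov and Dalmau \cite{BD}. Our ideals are absorbing subuniverses \cite{BKcyclic}, and play a role like that of the ideals in \cite{KV,CDMM}. Lemma~\ref{l:helly} is modelled on Zhuk's intersection theorem \cite{Zhuk2}, and Lemma~\ref{l:meet} is a special case of an absorption theorem of Barto, Kozik and Willard \cite{BKW}.

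\section{Preliminaries}

\subsection{Constraint satisfaction problems and solution graphs}

Throughout, $\best$ is a finite relational structure with a finite vocabulary and universe $B$, and $b=|B|$. It \emph{has constants} if every singleton subset of $B$ is one of its relations. A \emph{pp-formula} is an existentially quantified conjunction of atomic formulas and equalities. The \emph{polymorphism algebra} of $\best$ has as operations all operations on $B$ that preserve the relations of $\best$. It is idempotent if $\best$ has constants. The nonempty subuniverses of its finite powers are exactly the nonempty pp-definable relations.

\begin{definition}
Let $\varphi(x_1,\dots,x_n)$ be a pp-formula and let $S\subseteq B^n$ be the relation it defines. The \emph{solution graph} of $\varphi$ has vertex set $S$, and two tuples are adjacent if they differ in exactly one coordinate. The problem $\conn(\best)$ asks whether the solution graph of a given pp-formula is connected. The empty graph counts as connected.
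\end{definition}

Our algorithm handles more general moves. A \emph{tolerance} is a reflexive and symmetric compatible binary relation. The transitive closure of a union of tolerances is a congruence.

\begin{definition}
A \emph{system of moves} over $\best$ consists of a pp-formula defining a relation $S\subseteq B^n$, together with pp-formulas in $2n$ free variables that are promised to define reflexive and symmetric relations $T_1,\dots,T_m$ on $S$. Its \emph{components} are those of the graph $(S,T_1\cup\dots\cup T_m)$.
\end{definition}

The solution graph is the case in which $T_i$ is defined by
$\varphi(\bar x)\wedge\varphi(\bar y)\wedge\bigwedge_{j\ne i}x_j=y_j$.
A listing algorithm has \emph{polynomial delay} if the time before its first output, between consecutive outputs, and after its last output is polynomial in the size of the input.

We use the following results on complexity.

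\begin{itemize}
\item[(C1)] If a finite structure has a finite vocabulary and an idempotent Taylor polymorphism, then satisfiability of pp-formulas over it is in P \cite{Bulatov,Zhuk}. As constants may be added, a satisfying assignment can also be found in polynomial time.
\item[(C2)] Connectivity of the solution graph is PSPACE-complete for 3-CNF formulas \cite{GKMP}. It is coNP-complete for conjunctions over a certain finite set of Horn relations \cite{MTY}.
\end{itemize}

\subsection{Algebras with a congruence identity}

All algebras below are finite, nonempty and idempotent, so congruence classes are subalgebras. We use the same letter for a subalgebra and its universe. If $S\le\algB^n$, then $\pr_i$ is the $i$th projection, $\eta_i$ is its kernel on $S$, and $1_S$ is the total congruence. We write $x(i)$ for $\pr_i x$. A subdirect relation $R\le S\times S$ is \emph{linked} if the transitive closure of $R\circ R^{-1}$ is $1_S$. Relational powers are denoted by $R^k$.

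We call $\algB$ a \emph{Hobby--McKenzie algebra} if the congruence lattices in the variety it generates all satisfy one nontrivial lattice identity. We need the following facts, most of which belong to tame congruence theory.

\begin{itemize}
\item[(A1)] $\algB$ is Taylor if and only if its variety omits type $\mathbf 1$. It is Hobby--McKenzie if and only if its variety omits types $\mathbf 1$ and $\mathbf 5$ \cite[Chapter 9]{HM}.

\item[(A2)] If $\algB$ is not Hobby--McKenzie, then some subalgebra of $\algB$ maps homomorphically onto an algebra on $\{0,1\}$ whose operations are all meets of nonempty sets of variables. If $\algB$ is not Taylor, these operations can be taken to be projections \cite{Valeriote,Szendrei}.

\item[(A3)] A Taylor algebra $\algB$ has a cyclic term of every prime arity $p>b$, that is, a term $c$ with $c(x_1,\dots,x_p)\approx c(x_2,\dots,x_p,x_1)$ \cite{BKcyclic}.

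\item[(A4)] An algebra is solvable if and only if all its prime congruence quotients are abelian. Subalgebras and quotients of solvable algebras are solvable. No binary polynomial of a solvable algebra restricts to a semilattice operation on a two-element subset. A solvable Taylor algebra has a Mal'cev term, and an abelian Taylor algebra is affine \cite[Chapter 7]{HM}.

\item[(A5)] Let $\alpha\prec\beta$ be a prime quotient of type $\mathbf 3$ or $\mathbf 4$. Then there are a unary polynomial $e=e\circ e$ with range $U$, a pair $(u,v)\in\beta\setminus\alpha$ such that $\{u,v\}$ is a class of $\beta|_U$, and a binary polynomial $g$ with $g(x,v)=g(v,x)=g(x,x)=x$ for all $x\in U$ \cite[Theorem 2.8, Lemmas 4.15 and 4.17]{HM}.

\item[(A6)] Every Taylor algebra has a minimal Taylor reduct, and subalgebras of finite powers of a minimal Taylor algebra are minimal Taylor. If a minimal Taylor algebra $D$ has a proper linked subdirect relation $R\le D^2$, then it has a proper subalgebra $C$ such that $(C\times D)\cup(D\times C)$ is a subuniverse of $D^2$ \cite[Corollary 4.5 and Section 5, in particular Theorem 5.9]{BBBKZ}.
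\end{itemize}

The congruence classes of an affine algebra are cosets of subgroups. Hence a strictly increasing chain of congruences of an affine algebra $D$ has at most $\log_2|D|$ steps.

\section{Main Theorems}

\begin{theorem}\label{t:main}
Let $\best$ be a finite structure with constants, and let $\algB$ be its polymorphism algebra.
\begin{enumerate}
\item If $\algB$ is Hobby--McKenzie, then $\conn(\best)$ is in P.
\item If $\algB$ is Taylor but not Hobby--McKenzie, then $\conn(\best)$ is coNP-complete.
\item If $\algB$ is not Taylor, then $\conn(\best)$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

The upper bounds apply in particular to quantifier-free formulas. The lower bounds use quantifiers, and cannot in general do without them: for conjunctions of positive 1-in-3 constraints, connectivity is in coNP \cite{GKMP}. The first item follows from a stronger statement.

\begin{theorem}\label{t:list}
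Suppose that the relations of $\best$ are compatible with an idempotent Hobby--McKenzie algebra on $B$. Given a system of moves over $\best$, one can list exactly one tuple from each component, with polynomial delay and in polynomial space.
\end{theorem}

A listing algorithm with polynomial delay decides connectivity. So, unless P${}={}$NP, Theorem~\ref{t:list} covers every structure with constants for which its conclusion holds. The third theorem locates the same border unconditionally.

\begin{theorem}\label{t:gap}
Let $\algB$ be a finite idempotent algebra with $b$ elements. If $\algB$ is Hobby--McKenzie, then the following hold for every $S\le\algB^n$.
\begin{enumerate}
\item Every set of congruences of $S$ with join $1_S$ has a subset of size at most $2n(b-1)$ with join $1_S$.
\item If $R\le S\times S$ is subdirect and some power of $R$ is linked, then $R^{k}$ is linked for $k=nb^b$.
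\end{enumerate}
If $\algB$ is not Hobby--McKenzie, then for every $m\ge1$ some $S\le\algB^{2m}$ has both an irredundant set of $2^m$ congruences with join $1_S$, and a subdirect $R\le S\times S$ that has a linked power but has no linked power $R^k$ with $k<2^m$.
\end{theorem}

Section~\ref{s:structure} describes the quotients of a subpower, and Section~\ref{s:paths} bounds the length of paths in it. The theorems are proved in Section~\ref{s:proofs}.

\section{The structure of relations}\label{s:structure}

In this section $\algB$ is a Hobby--McKenzie algebra, $S\le\algB^n$, and $\theta$ is a congruence of $S$. The first lemma replaces the use of distributivity in \cite{CDMM}.

\begin{lemma}\label{l:solvable}
If $\theta\vee\eta_i=1_S$ for all $i$, then $S/\theta$ is solvable.
\end{lemma}

\begin{proof}
Suppose not. Among the nonabelian prime quotients $\alpha\prec\beta$ with $\theta\le\alpha$, choose one with $\beta$ maximal. Then $S/\beta$ is solvable, and by (A1) the quotient $\alpha\prec\beta$ has type $\mathbf 3$ or $\mathbf 4$. Take $e,U,u,v,g$ as in (A5). If there were some $w\in U\setminus\{u,v\}$, then $g$ would induce a semilattice operation on the two-element subset $\{v/\beta,w/\beta\}$ of $S/\beta$, contrary to (A4). So $U=\{u,v\}$.

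Fix $i$. Join $u$ to $v$ by a sequence of steps in $\theta\cup\eta_i$, and apply $e$ to it. The new sequence stays in $U$, so one of its steps goes from $u$ to $v$. Since $(u,v)\notin\theta$, this step lies in $\eta_i$. Thus $u$ and $v$ agree in every coordinate, a contradiction.
\end{proof}

Assume for the rest of the section that $S/\theta$ is solvable. Let $\kappa_i$ be the kernel of the projection of $S$ onto the first $i$ coordinates, and put $\theta_i=\theta\vee\kappa_i$. Then
\[
1_S=\theta_0\ge\theta_1\ge\dots\ge\theta_n=\theta .
\]
The next two lemmas describe how a $\theta_i$-class splits into $\theta_{i+1}$-classes. Neither $S$ nor $\algB$ is assumed to have a Mal'cev term.

\begin{lemma}\label{l:prefix}
If $q_1,\dots,q_r$ are $\theta_{i+1}$-classes within one $\theta_i$-class, then there are tuples $z_j\in q_j$ that all agree in the first $i$ coordinates. In particular, a $\theta_i$-class contains at most $b$ classes of $\theta_{i+1}$.
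\end{lemma}

\begin{proof}
The algebra $Q=S/\theta_{i+1}$ is solvable, so it has a Mal'cev term $d$. Let $Z_r\le Q^r$ consist of the $r$-tuples of classes that have representatives agreeing in the first $i$ coordinates. The relation $Z_2$ is reflexive and compatible, hence a congruence of $Q$. It is the image of $\kappa_i$, so it equals $\theta_i/\theta_{i+1}$.

It follows that $Z_r$ contains the constant tuple $\bar q=(q_1,\dots,q_1)$, and also the tuple $\bar q^{\,j}$ obtained from $\bar q$ by putting $q_j$ in position $j$. Start from $\bar q$ and apply the maps $\bar y\mapsto d(\bar y,\bar q,\bar q^{\,j})$ for $j=2,\dots,r$ in turn. The $j$th map changes the entry in position $j$ from $q_1$ to $q_j$ and keeps the others. So $(q_1,\dots,q_r)\in Z_r$.

If the classes $q_j$ are distinct, then the values $z_j(i+1)$ are distinct, because $\kappa_{i+1}\le\theta_{i+1}$. This gives $r\le b$.
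\end{proof}

\begin{lemma}\label{l:fork}
Let $(x,y),(x',y')\in\kappa_i$ satisfy $x(i+1)=x'(i+1)$ and $y(i+1)=y'(i+1)$. If $x$, $y$ and $x'$ lie in one $\theta_{i+1}$-class, then $y'$ lies in it too.
\end{lemma}

\begin{proof}
Let $q$ be the class of $x,y,x'$, let $q'$ be the class of $y'$, and let $c$ be a cyclic term of $\algB$ of arity at least $3$. The tuples
\[
c(y,x',x',\dots,x')\qquad\text{and}\qquad c(x,y',x',\dots,x')
\]
agree in the first $i$ coordinates. By cyclicity they also agree in coordinate $i+1$. Hence $c(q,q',q,\dots,q)=q$ in $S/\theta_{i+1}$.

Suppose that $q\ne q'$. The algebra generated by $q$ and $q'$ is solvable, so it has a nontrivial abelian quotient. The images $a$ and $a'$ of the two generators in this quotient are distinct. By cyclicity, replacing any one argument of $c(a,\dots,a)$ by $a'$ does not change its value. By the term condition, the same replacement does not change the value of $c$ whatever the other arguments are. Replacing the arguments one at a time gives $a=c(a,\dots,a)=c(a',\dots,a')=a'$, a contradiction.
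\end{proof}

\section{The length of paths}\label{s:paths}

To use the congruences $\theta_i$ in an algorithm, we need short pp-definitions of them. These come from a bound on distances, stated in Lemma~\ref{l:distance}, which holds for every Taylor algebra $\algB$.

Passing to a reduct preserves subalgebras and tolerances, so in this section we assume that $\algB$ is minimal Taylor. All algebras considered are subalgebras of its finite powers. Fix a cyclic term $c$ of prime arity $p\ge5$. Split its arguments into three consecutive nonempty intervals, each of length less than $p/2$, and put
\[
t(x,y,z)=c(x,\dots,x,y,\dots,y,z,\dots,z).
\]

\begin{definition}
A subalgebra $C$ of $D$ is an \emph{ideal}, written $C\lhd D$, if $t(x,y,z)\in C$ whenever $x,y,z\in D$ and at least two of them lie in $C$. It is a \emph{subideal}, written $C\sub D$, if there is a chain $C=C_r\lhd\dots\lhd C_0=D$. An algebra is \emph{ideal free} if it has no proper ideal.
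\end{definition}

For a tolerance $T$, we write $T(C)$ for the set of elements that are $T$-related to some element of $C$. The following facts are checked one step of a chain at a time. We use them freely.

\begin{observation}
\begin{enumerate}
\item If $C\sub D$, $E\le D$ and $C\cap E\ne\emptyset$, then $C\cap E\sub E$. So a nonempty intersection of subideals is a subideal.
\item Images and preimages of subideals under surjective homomorphisms are subideals. So homomorphic images of ideal free algebras are ideal free.
\item If $T$ is a tolerance of $S$ and $C\sub D\le S$, then $T(C)\sub T(D)$.
\item The minimal subideals are exactly the ideal free ones. A minimal subideal is contained in every subideal that it meets.
\end{enumerate}
\end{observation}

\begin{lemma}\label{l:helly}
Pairwise intersecting subideals of an algebra $D$ have a common element.
\end{lemma}

\begin{proof}
Suppose that $C_1,\dots,C_m$ are a counterexample, and fix a chain from $D$ down to each $C_j$. Choose a member $D_j$ of the $j$th chain so that $\bigcap_jD_j=\emptyset$, and so that the intersection becomes nonempty whenever one $D_j\ne D$ is replaced by its predecessor $D_j^+$ in the chain. The $C_j$ intersect pairwise, so at least three of the $D_j$ differ from $D$, say $D_1,D_2,D_3$. For $j\le3$ pick $x_j\in D_j^+\cap\bigcap_{l\ne j}D_l$. Then $t(x_1,x_2,x_3)$ lies in every $D_l$, a contradiction.
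\end{proof}

\begin{lemma}\label{l:meet}
Let $A_1,\dots,A_n$ be ideal free, and let $E\le D\le A_1\times\dots\times A_n$ with $E$ subdirect. Then $E$ meets every subideal of $D$.
\end{lemma}

\begin{proof}
If $E$ meets an ideal $C$ of $D$, then $E\cap C\lhd E$. The projections of $E\cap C$ are then ideals of the $A_i$, so $E\cap C$ is again subdirect. By induction along a chain, it therefore suffices to show that $E$ meets every ideal $C$.

We prove by induction on $j$ that some $x\in E$ and $y\in C$ agree in the first $j$ coordinates. This is clear for $j=0$. Given the claim for $j<n$, let $\rho$ be the set of pairs $(x(j+1),y(j+1))$ arising from such $x$ and $y$. Define $\sigma$ in the same way with $D$ in place of $C$. Then $\rho\lhd\sigma$, and $\sigma$ is reflexive on $A_{j+1}$. We must find a loop in $\rho$.

The first projection of $\rho$ is an ideal of $A_{j+1}$, so it is all of $A_{j+1}$. Hence $\rho$ has a closed walk, say of length $k$, whose first edge is $(u,v)$. We have $\rho^k\lhd\sigma^k$, the pairs $(u,u)$ and $(v,v)$ lie in $\rho^k$, and $(u,v)\in\sigma^k$. Applying $t$ to these pairs shows that
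\[
u,\quad t(u,u,v),\quad t(u,v,v),\quad v
\]
is a walk in $\rho^k$. So $\rho$ has closed walks through $u$ of the coprime lengths $k$ and $4k-1$, and hence one of some prime length greater than $b$. Apply a cyclic term of that arity to the edges of this walk. The result is a loop.
\end{proof}

A family of tolerances of $S$ \emph{connects} $X\le S$ if their union induces a connected graph on $X$. Distances are measured in this graph.

\begin{lemma}\label{l:free}
Suppose that a family of tolerances connects $S$, and let $X$ be a minimal subideal of $S$. Then any two elements of $X$ are at distance at most $\log_2|X|$.
\end{lemma}

\begin{proof}
We first show that every linked subdirect relation on $X$ is $X^2$. If not, (A6) gives a proper subalgebra $C$ such that $(C\times X)\cup(X\times C)$ is compatible. Let two of $x,y,z\in X$ lie in $C$. In the argument list of $c$ that defines $t(x,y,z)$, the entries outside $C$ lie in an interval of length less than $p/2$. So this list and a suitable cyclic shift of it have, in every position, at least one entry in $C$. The term $c$ takes the same value on both lists, and hence $t(x,y,z)\in C$. Thus $C\lhd X$, a contradiction.

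Next, an ideal $C$ of a connected subalgebra $D$ is connected. Indeed, let $x,y\in C$, and let $z$ run along a path from $x$ to $y$ in $D$. Then $t(x,x,z)$, $t(x,z,y)$ and $t(z,y,y)$ run along three paths in $C$ that together lead from $x$ to $y$. It follows that the family connects $X$.

Restrict the tolerances to $X$, and take a minimal subfamily $T_1,\dots,T_m$ that connects $X$. We may assume that $|X|>1$. The relation $T_1\circ\dots\circ T_m$ is reflexive and linked, so it is $X^2$. Hence distances in $X$ are at most $m$.

Let $\alpha_j\ne1_X$ be the congruence generated by the $T_l$ with $l\ne j$, and put $\beta_j=\bigcap_{l<j}\alpha_l$, with $\beta_1=1_X$. Since $T_j\subseteq\beta_j$, the relation $\alpha_j\circ\beta_j$ is linked, so it is $X^2$. Therefore $X/\beta_{j+1}\cong X/\alpha_j\times X/\beta_j$. By induction $|X/\beta_{m+1}|\ge2^m$, and so $m\le\log_2|X|$.
\end{proof}

\begin{lemma}\label{l:distance}
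Let $\algB$ be a Taylor algebra and $S\le\algB^n$. For every family of tolerances of $S$, any two elements in the same component of their union are at distance at most $4n(b-1)$.
\end{lemma}

\begin{proof}
Components are subalgebras, so we may assume that the family connects $S$. Put $h=n(b-1)$. Starting from any subalgebra $W$, we can reach $S$ by repeated steps $W\mapsto W'=T(W)$, where $T$ belongs to the family. Such a sequence may be very long. Call a step \emph{quiet} if $\pr_iW=\pr_iW'$ for all $i$. At most $h$ steps of the sequence are not quiet, and we shall pay only for those.

\smallskip
\noindent CLAIM 1: \emph{Every $x\in S$ is within distance $h$ of a minimal subideal of $S$.}

Start the sequence at $\{x\}$. We carry along a point that lies in a minimal subideal $M$ of the current algebra $W$.

Suppose that the next step is quiet. Each $M_i=\pr_iM$ is ideal free and is a subideal of $\pr_iW=\pr_iW'$. So $D=W'\cap\prod_iM_i$ is a subideal of $W'$, and it contains $M$. Let $M'$ be a minimal subideal of $D$, and hence of $W'$. By Lemma~\ref{l:meet}, $M$ meets $M'$. Then $M\cap M'\sub M$, so $M\subseteq M'$. The point need not move.

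Suppose that the step is not quiet. Let $M'$ be a minimal subideal of $T(M)$, and hence of $W'$. The subideal $T(M')$ of $T(T(M))$ meets $M$, so it contains $M$. Thus the point can move into $M'$ along one edge. This proves the claim.

\smallskip
\noindent CLAIM 2: \emph{If $X$ and $Y$ are minimal subideals of $S$, then every element of $Y$ is within distance $h$ of $X$.}

Start the sequence at $X$. All its members are subideals of $S$. We now follow it backwards, carrying a point that lies in a minimal subideal $M$ of $S$ contained in the current algebra. Initially $M=Y$. Consider a step $W'=T(W)$ with $M\subseteq W'$.

Suppose that the step is quiet, and put $M_i=\pr_iM$. The subideals $W$ and $\{z\in S: z(i)\in M_i\}$, $i\le n$, intersect pairwise. By Lemma~\ref{l:helly}, the set $E=W\cap\prod_iM_i$ is nonempty. It is a subideal of $D=S\cap\prod_iM_i$, so it is subdirect in $\prod_iM_i$. By Lemma~\ref{l:meet} it meets $M\sub D$. Hence $M\subseteq W$, and the point need not move.

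Suppose that the step is not quiet. Choose a minimal subideal $M'$ of $S$ inside the subideal $T(M)\cap W$. Then $T(M')$ is a subideal of $S$ that meets $M$, so it contains $M$. The point moves into $M'$ along one edge. At the end it lies in $X$, which proves the claim.

\smallskip
Apply Claim 1 to both given elements, then Claim 2, and then Lemma~\ref{l:free}. Their distance is at most $3h+\log_2|S|\le4h$.
\end{proof}

\section{Proofs of the theorems}\label{s:proofs}

Suppose that the relations of $\best$ are compatible with a Taylor algebra $\algB$. Add all nonempty subuniverses of $\algB$ to $\best$ as unary relations. By (C1), we can solve pp-formulas over the expanded structure in polynomial time.

Given a system of moves $(S,T_1,\dots,T_m)$, let $\theta$ be the congruence whose classes are its components. The $T_j$ are reflexive, so Lemma~\ref{l:distance} gives
\begin{equation}\label{e:theta}
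\theta=(T_1\circ\dots\circ T_m)^{4n(b-1)} .
\end{equation}
Hence we can write down a pp-definition of $\theta$ in polynomial time.

\begin{proof}[Proof of Theorem~\ref{t:list}]
If $S$ is empty, there is nothing to list. Otherwise we search, depth first, a tree whose nodes are nonempty unions of components. The root is $S$, the children of a node partition it, and the leaves are single components. The tree is built in two stages.

\smallskip
\noindent STAGE 1. A node is a set $S'=S\cap(C_1\times\dots\times C_n)$, where the $C_i$ are subuniverses of $\algB$. For each $i$, form the graph on $\pr_iS'$ whose edges are the pairs $(x(i),y(i))$ with $x,y\in S'$ and $(x,y)\in T_j$ for some $j$. This takes polynomially many satisfiability tests.

The components of this graph are congruence classes, hence subuniverses of $\algB$. If one of the $n$ graphs is disconnected, choose such an $i$ and form the children of $S'$ by replacing $C_i$ with each component in turn. The children are again nonempty unions of $\theta$-classes. Every split shrinks some $C_i$, so this stage has depth at most $n(b-1)$.

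If all $n$ graphs are connected, then $\theta\vee\eta_i$ is total on $S'$ for every $i$. By Lemma~\ref{l:solvable}, $S'/\theta$ is solvable, and we pass to the second stage.

\smallskip
\noindent STAGE 2. Restrict all relations to $S'$, and define $\kappa_i$ and $\theta_i$ on $S'$ as in Section~\ref{s:structure}. Adding $\kappa_i$ to the moves in \eqref{e:theta} gives a pp-definition of $\theta_i$ of polynomial size. The nodes at level $i$ of this stage are the $\theta_i$-classes, each stored as one representative. The only node at level $0$ is $S'$, and the nodes at level $n$ are components.

Let $x_1$ represent a node at level $i<n$. We compute its children by growing a list $x_1,\dots,x_r$ of representatives of distinct $\theta_{i+1}$-classes in the node. By Lemma~\ref{l:prefix}, $r\le b$ throughout. For each $(a_1,\dots,a_r,a)\in B^{r+1}$, search for one choice of $y_1,\dots,y_r,y\in S'$ such that
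\begin{itemize}
\item $y_1,\dots,y_r,y$ agree in the first $i$ coordinates;
\item $(x_j,y_j)\in\theta_{i+1}$ and $y_j(i+1)=a_j$ for all $j\le r$;
\item $y(i+1)=a$.
\end{itemize}
These conditions form a pp-formula of polynomial size. Any $y$ that we find lies in the node. If some $y$ that we find is not $\theta_{i+1}$-related to any $x_j$, append it to the list and repeat. Otherwise stop.

We show that the list is complete when the procedure stops. Suppose that the node contains a class $q$ of $\theta_{i+1}$ that is not represented. By Lemma~\ref{l:prefix}, there are $z_j\in x_j/\theta_{i+1}$ and $z\in q$ that all agree in the first $i$ coordinates. So the search with $a_j=z_j(i+1)$ and $a=z(i+1)$ succeeds. Let $y_1,\dots,y_r,y$ be whichever answer it returns. If $y$ were in the class of some $x_j$, then Lemma~\ref{l:fork}, applied to the pairs $(y_j,y)$ and $(z_j,z)$, would put $z$ in that class as well. This is false, so $y$ is new and the procedure does not stop.

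\smallskip
The whole tree has depth at most $nb$. Every inner node has between $1$ and $b$ children, and these are computed in polynomial time. Printing the representative of each leaf during the search therefore takes polynomial delay and polynomial space.
\end{proof}

For algebras in CD(4), and more generally for Hobby--McKenzie algebras whose variety omits type $\mathbf 2$, the algorithm is simpler. Solvable quotients are then trivial, so Stage 1 already ends with single components. All its tests can be made by local consistency \cite{CDMM,BKwidth}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
For (1), run the algorithm of Theorem~\ref{t:list} until it stops or prints a second tuple.

If $\algB$ is Taylor, then disconnection is certified by two tuples of $S$ that are not $\theta$-related. By \eqref{e:theta} and (C1), this certificate can be checked in polynomial time, so $\conn(\best)$ is in coNP. For arbitrary $\best$, membership in $S$ can be tested in polynomial space, and so $\conn(\best)$ is in PSPACE by Savitch's theorem.

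For the lower bounds, take $C\le\algB$ and a surjective homomorphism $f$ from $C$ to an algebra on $\{0,1\}$, as in (A2). In case (2) this two-element algebra preserves all Horn relations. In case (3) it preserves all Boolean relations. The set $C$ and the preimages under $f$ of these relations are compatible with $\algB$, so they are pp-definable in $\best$.

Take a Boolean formula $\psi$ of the corresponding kind in (C2). Any constants in it can be replaced by variables with singleton constraints. Replace each relation of $\psi$ by a fixed pp-definition of its preimage, and restrict every free variable to $C$. The solutions of the resulting formula $\varphi$ are exactly the preimages of the solutions of $\psi$.

The fibre over each solution of $\psi$ is a product of nonempty sets, so it is connected. Each edge in the solution graph of $\psi$ lifts to an edge, and each edge in the solution graph of $\varphi$ maps to an edge or a vertex. Thus one graph is connected if and only if the other is, and (C2) gives both lower bounds.
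\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
Let $\algB$ be Hobby--McKenzie.

(1) For each $i$, the quotient $S/\eta_i$ has at most $b$ elements. So at most $b-1$ of the given congruences suffice to join with $\eta_i$ to $1_S$. Let $\theta$ be the join of the at most $n(b-1)$ congruences chosen in this way. If $\theta=1_S$ we are done.

Otherwise let $\gamma$ be the intersection of the maximal congruences above $\theta$. By Lemma~\ref{l:solvable} their quotients are abelian, so $S/\gamma$ is affine. Hence at most $\log_2|S|\le n(b-1)$ further congruences from the given set join with $\gamma$ to $1_S$. Their join with $\theta$ lies below no maximal congruence, so it is $1_S$.

(2) Let $\lambda_j$ be the transitive closure of $R^j\circ(R^j)^{-1}$. Since $R$ is subdirect, these congruences increase with $j$. Suppose that $\lambda_k\ne1_S$ for $k=nb^b$. Take a homomorphism $f_0$ from $S$ onto a nontrivial simple algebra $Q$, with $\lambda_k\le\ker f_0$. For $j\le k$, define $f_j(y)=f_0(x)$ whenever $(x,y)\in R^j$. Each $f_j$ is a well-defined homomorphism from $S$ onto $Q$, and
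\begin{equation}\label{e:shift}
f_{j+1}(y)=f_j(x)\qquad\text{for all }(x,y)\in R\text{ and }j<k .
\end{equation}

\smallskip
\noindent CASE 1: $Q$ is not abelian. Then $Q$ is not solvable. By Lemma~\ref{l:solvable}, the maximal congruence $\ker f_j$ contains some $\eta_i$. So $|Q|\le b$, and each $f_j$ is a function of one coordinate. There are at most $nb^b$ such functions, and therefore $f_j=f_l$ for some $j<l\le k$. Repeating $f_j,\dots,f_{l-1}$ periodically gives an infinite sequence that satisfies \eqref{e:shift}. Hence the nonconstant map $f_j$ is constant on the classes of every $\lambda_r$. No power of $R$ is linked, a contradiction.

\smallskip
\noindent CASE 2: $Q$ is abelian. Put $\gamma=\bigcap_{j\le k}\ker f_j$, so that $S/\gamma$ is affine. Let $\bar R$ be the image of $R$ in $(S/\gamma)^2$, and define $\bar\lambda_j$ from $\bar R$ as above. The maps $f_j$ descend to $S/\gamma$ and still satisfy \eqref{e:shift}, so $\bar\lambda_k$ is not total.

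On the other hand, some power of $\bar R$ is linked. Moreover, $\bar\lambda_{j+1}$ is the transitive closure of $\bar R\circ\bar\lambda_j\circ\bar R^{-1}$, so it is determined by $\bar\lambda_j$. The chain $\bar\lambda_0\le\bar\lambda_1\le\cdots$ therefore increases strictly until it becomes total. This takes at most $\log_2|S|\le k$ steps, a contradiction.

\smallskip
Now suppose that $\algB$ is not Hobby--McKenzie, and put $N=2^m$. Let $F$ be the semilattice with least element $0$ and $N$ further, pairwise incomparable, elements $a_1,\dots,a_N$. Consider the subsemilattice of $(\{0,1\}^2)^m$ in which no pair is $(1,1)$. Send its $N$ tuples without a pair $(0,0)$ to $a_1,\dots,a_N$, and send all other tuples to $0$. This is a homomorphism onto $F$. By (A2), some $S\le\algB^{2m}$ therefore maps homomorphically onto a reduct of $F$. It suffices to give the two examples on $F$ and to take their preimages in $S$.

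For each $j$, collapsing only $a_j$ and $0$ gives a congruence of $F$. These $N$ congruences have join $1_F$, and none of them can be omitted. Next, let
\[
R=\{(0,0),\,(0,a_1),\,(a_1,a_2),\,\dots,\,(a_{N-1},a_N),\,(a_N,0)\}.
\]
Any two distinct pairs of $R$ have meet $(0,0)$, so $R$ is compatible. It is strongly connected and has a loop, so some power of it is $F^2$. For $k<N$, however, $a_{k+1}$ is the only $R^k$-successor of $a_1$, and $a_1$ is the only $R^k$-predecessor of $a_{k+1}$. So $R^k$ is not linked.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBBKZ} L.~Barto, Z.~Brady, A.~Bulatov, M.~Kozik and D.~Zhuk, \emph{Unifying the three algebraic approaches to the CSP via minimal Taylor algebras,} TheoretiCS \textbf{3} (2024). Numbering follows the April 2021 version of arXiv:2104.11808.

\bibitem{BKcyclic} L.~Barto and M.~Kozik, \emph{Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem,} Log. Methods Comput. Sci. \textbf{8} (2012), no.~1, 1:07.

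\bibitem{BKwidth} L.~Barto and M.~Kozik, \emph{Constraint satisfaction problems solvable by local consistency methods,} J. ACM \textbf{61} (2014), no.~1, article 3.

\bibitem{BKW} L.~Barto, M.~Kozik and R.~Willard, \emph{Near unanimity constraints have bounded pathwidth duality,} LICS 2012, 125--134.

\bibitem{BIMMVW} J.~Berman, P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote and R.~Willard, \emph{Varieties with few subalgebras of powers,} Trans. Amer. Math. Soc. \textbf{362} (2010), 1445--1473.

\bibitem{BBDL} R.~Brice\~no, A.~Bulatov, V.~Dalmau and B.~Larose, \emph{Dismantlability, connectedness, and mixing in relational structures,} J. Combin. Theory Ser. B \textbf{147} (2021), 37--70.

\bibitem{Bulatov} A.~Bulatov, \emph{A dichotomy theorem for nonuniform CSPs,} FOCS 2017, 319--330.

\bibitem{BD} A.~Bulatov and V.~Dalmau, \emph{A simple algorithm for Mal'tsev constraints,} SIAM J. Comput. \textbf{36} (2006), 16--27.

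\bibitem{CDMM} C.~Carvalho, V.~Dalmau, P.~Markovi\'c and M.~Mar\'oti, \emph{CD(4) has bounded width,} Algebra Universalis \textbf{60} (2009), 293--307. Numbering follows the September 2007 preprint.

\bibitem{GKMP} P.~Gopalan, P.~G.~Kolaitis, E.~Maneva and C.~H.~Papadimitriou, \emph{The connectivity of Boolean satisfiability: computational and structural dichotomies,} SIAM J. Comput. \textbf{38} (2009), 2330--2355.

\bibitem{HM} D.~Hobby and R.~McKenzie, \emph{The Structure of Finite Algebras,} Contemporary Mathematics 76, American Mathematical Society, 1988.

\bibitem{Kimura} K.~Kimura, \emph{Towards an algebraic approach to the reconfiguration CSP,} arXiv:2511.22914.

\bibitem{KV} E.~Kiss and M.~Valeriote, \emph{On tractability and congruence distributivity,} Log. Methods Comput. Sci. \textbf{3} (2007), no.~2, 2:6.

\bibitem{MTY} K.~Makino, S.~Tamaki and M.~Yamamoto, \emph{On the Boolean connectivity problem for Horn relations,} Discrete Appl. Math. \textbf{158} (2010), 2024--2030.

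\bibitem{Schwerdtfeger} K.~W.~Schwerdtfeger, \emph{A computational trichotomy for connectivity of Boolean satisfiability,} J. Satisf. Boolean Model. Comput. \textbf{8} (2014), 173--195.

\bibitem{Szendrei} \'A.~Szendrei, \emph{A survey on strictly simple algebras and minimal varieties,} in Universal Algebra and Quasigroup Theory, Heldermann, 1992, 209--239.

\bibitem{Valeriote} M.~Valeriote, \emph{A subalgebra intersection property for congruence distributive varieties,} Canad. J. Math. \textbf{61} (2009), 451--464.

\bibitem{Zhuk} D.~Zhuk, \emph{A proof of the CSP dichotomy conjecture,} J. ACM \textbf{67} (2020), no.~5, article 30.

\bibitem{Zhuk2} D.~Zhuk, \emph{A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations,} arXiv:2404.01080.

\end{thebibliography}
\end{document}
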